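# A Sharp Continuity Threshold for One-Point Estimates of the Fréchet Subdifferential of a Supremum

Claude

*Autonomous unpublished manuscript*

MSC 49J52, 46B20, 46B85, 90C34

**Abstract.** The general upper estimates for the Fréchet subdifferential of a supremum of arbitrarily many functions either mix subgradients taken at different points or hold only up to weak\* closure. We ask when both relaxations can be removed: when is every subgradient of the supremum a norm limit of subgradients produced by finitely many almost active functions at a single point? On an infinite-dimensional Hilbert space, this holds for all families with a common concave modulus of continuity $\omega$ if and only if $\int_0^1 s\,\omega(s)^{-2}ds=\infty$. If the integral converges, no fixed number of points suffices, even for $C^1$ functions. We also find the exact condition in $\ell_p$ and $L_p$ for $1<p<\infty$. A Banach space admits some non-Lipschitz modulus with this property if and only if it has an equivalent norm with Rolewicz's property $(\beta)$. It admits a Hölder modulus of exponent less than one if and only if it is finite-dimensional.

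**Keywords:** supremum of continuous functions, Fréchet subdifferential, modulus of continuity, property $(\beta)$, embeddings of trees

## Introduction

Let $f_\gamma$ $(\gamma\in\Gamma)$ be functions on a Banach space $\mathbb X$, where $\Gamma$ is an arbitrary nonempty set, and let
$$f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).$$
Khlopin [8], continuing [4; 9; 12; 13], gave two estimates of the Fréchet subdifferential of $f$ for continuous $f_\gamma$. The convex estimate holds in norm if $\mathbb X$ is reflexive, but it combines subgradients taken at many unrelated points. The nonconvex estimate uses one point at a time, but holds only up to weak\* closure.

A multiplier rule for infinitely many constraints should ideally have both features: one point, and a residual that is small in norm. In primal terms the question is the following. Suppose that, at every point, every finite subfamily can be decreased simultaneously at a fixed rate. Can the supremum be decreased?

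We study this question for families with a common modulus of continuity. The answer depends on the modulus and on the asymptotic geometry of the space. In an infinite-dimensional Hilbert space, for example, the modulus $s\log^\alpha(1/s)$ gives a positive answer exactly when $\alpha\le 1/2$. The reason is metric. The simultaneous descent steps form an infinitely branching tree, and the supremum can fail to decrease only if the branches stay far enough apart.

Section 1 collects the definitions and the quoted results. Section 2 states the theorems, derives their consequences, and compares them with earlier work. Sections 3 and 4 contain the proofs.

## 1. Basic Definitions and Preliminaries

All spaces are real. The closed unit balls of $\mathbb X$ and $\mathbb X^*$ are $B$ and $B^*$, and $\operatorname{cl}$ is the norm closure. The Fréchet subdifferential of $g$ at $x$ is
$$\hat\partial g(x)=\Big\{\zeta\in\mathbb X^*\ \Big|\ \liminf_{y\to x}\frac{g(y)-g(x)-\zeta(y-x)}{\|y-x\|}\ge0\Big\}.$$

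A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *non-Lipschitz* if $\omega(s)/s\to\infty$ as $s\downarrow0$. For $p\ge1$ put
$$I_p(\omega)=\int_0^1\frac{s^{p-1}}{\omega(s)^p}\,ds .$$
A family $(f_\gamma)$ is *$\omega$-continuous near $\hat x$* if $f(\hat x)$ is finite and, for some $L$ and some ball centred at $\hat x$, the functions are finite on this ball and satisfy there
$$|f_\gamma(x)-f_\gamma(y)|\le L\,\omega(\|x-y\|)\qquad(\gamma\in\Gamma).\tag{1.1}$$
Only the behaviour of $\omega$ near zero, up to a constant factor, matters in these definitions.

A norm has Rolewicz's *property $(\beta)$* if for every $t>0$ there is $\delta(t)>0$ with the following property: whenever $x,y_1,y_2,\ldots\in B$ and $\|y_n-y_m\|\ge t$ for $n\ne m$, some $n$ satisfies $\|x+y_n\|/2\le1-\delta(t)$. The norm has *property $(\beta_p)$* if one can take $\delta(t)=\kappa_0t^p$ with $\kappa_0>0$.

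Uniform convexity of power type $p$ implies $(\beta_p)$, since one of $\|x-y_1\|$, $\|x-y_2\|$ is at least $t/2$. Hence Hilbert spaces have $(\beta_2)$, and $L_p$ has $(\beta_{\max\{p,2\}})$ for $1<p<\infty$. For these $p$, the space $\ell_p$ has $(\beta_p)$. Indeed, along a subsequence $y_n=y+w_n$, where $w_n\to0$ weakly and $\|w_n\|\to\rho\ge t/2$, and then
$$\lim_n\Big\|\frac{x+y_n}2\Big\|^p=\Big\|\frac{x+y}2\Big\|^p+2^{-p}\rho^p\le1-(2^{-1}-2^{-p})\rho^p .$$

For a Banach space $\mathbb Y$ and a weak\* compact set $K\subset\mathbb Y^*$, let $s_\varepsilon K$ be the set of points of $K$ all of whose relative weak\* neighbourhoods have diameter greater than $\varepsilon$. The Szlenk index condition $\operatorname{Sz}(\mathbb Y)\le\omega_0$ means that, for every $\varepsilon>0$, finitely many applications of $s_\varepsilon$ to the dual unit ball give the empty set.

We need two known results. The first is the decrease principle (see [5]).

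**Proposition 1.** *Let $\mathbb X$ be reflexive, and let $g$ be continuous and bounded below on $x+hB$. Suppose that $\|\zeta\|\ge c>0$ whenever $\zeta\in\hat\partial g(y)$ and $\|y-x\|<h$. Then $\inf_{x+hB}g\le g(x)-ch$.*

Indeed, otherwise Ekeland's principle gives $c'<c$ and an interior point $y$ that minimizes $g+c'\|\cdot-y\|$. The fuzzy sum rule [11, Theorem 2.33] then gives a nearby subgradient of norm less than $c$.

The second is the renorming theorem of [7] (see also [3]).

**Proposition 2.** *For a Banach space $\mathbb X$, the following are equivalent:*

- *$\mathbb X$ has an equivalent norm with property $(\beta)$;*
- *$\mathbb X$ has an equivalent norm with property $(\beta_p)$ for some $p\in(1,\infty)$;*
- *$\mathbb X$ is reflexive, $\operatorname{Sz}(\mathbb X)\le\omega_0$, and $\operatorname{Sz}(\mathbb X^*)\le\omega_0$.*

## 2. The main results

Fix a point $\hat x$ and put $\Gamma_\varepsilon=\{\gamma\in\Gamma\mid f_\gamma(\hat x)>f(\hat x)-\varepsilon\}$. Let $\operatorname{Fin}(\Gamma)$ be the set of nonempty finite subsets of $\Gamma$. For $\mathcal T\in\operatorname{Fin}(\Gamma)$ define
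$$D_{\mathcal T}(x)=\hat\partial\Big[\max_{\gamma\in\mathcal T}\big(f_\gamma(\cdot)-f_\gamma(x)\big)\Big](x).$$
If these $f_\gamma$ are Fréchet differentiable at $x$, then $D_{\mathcal T}(x)=\operatorname{co}\{f'_\gamma(x)\mid\gamma\in\mathcal T\}$. If they are Gâteaux differentiable, the inclusion $\subset$ still holds. The *one-point estimate* is the inclusion
$$\hat\partial f(\hat x)\subset\mathcal D(\hat x):=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{x\in\hat x+\varepsilon B,\ \mathcal T\in\operatorname{Fin}(\Gamma_\varepsilon)}D_{\mathcal T}(x).\tag{2.1}$$
A modulus $\omega$ is *admissible for $\mathbb X$* if (2.1) holds for every $\hat x\in\mathbb X$ and every family that is $\omega$-continuous near $\hat x$. Admissibility is unchanged by passing to an equivalent norm.

**Theorem 1.** *Let $\mathbb X$ be a Banach space and $\omega$ a modulus.*

*(i) Suppose that $\mathbb X$ has an equivalent norm with property $(\beta_p)$, where $1<p<\infty$, and that $I_p(\omega)=\infty$. Then $\omega$ is admissible. If $\dim\mathbb X<\infty$, every modulus is admissible.*

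*(ii) Suppose that $\mathbb X$ contains an isomorphic copy of $\ell_p$, where $1<p<\infty$, or that $p=1$ and $\dim\mathbb X=\infty$. If $I_p(\omega)<\infty$, then $\omega$ is not admissible.*

*(iii) If $\mathbb X$ has no equivalent norm with property $(\beta)$, then no non-Lipschitz modulus is admissible.*

The space $L_p[0,1]$ contains $\ell_p$ and $\ell_2$. The modulus that equals $s\log^\alpha(1/s)$ near zero has $I_p=\infty$ exactly when $\alpha\le1/p$. Together with Section 1, the theorem therefore gives the following.

**Corollary 1.** *(a) A modulus $\omega$ is admissible for an infinite-dimensional Hilbert space if and only if $I_2(\omega)=\infty$. For $1<p<\infty$, it is admissible for $\ell_p$ if and only if $I_p(\omega)=\infty$, and for $L_p[0,1]$ if and only if $I_{\max\{p,2\}}(\omega)=\infty$.*

*(b) Some non-Lipschitz modulus is admissible for $\mathbb X$ if and only if $\mathbb X$ has an equivalent norm with property $(\beta)$. In that case $s\log^\alpha(1/s)$ is admissible for some $\alpha>0$.*

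*(c) A modulus with $\int_0^1ds/\omega(s)<\infty$, such as $s^\alpha$ with $0<\alpha<1$, is admissible for $\mathbb X$ if and only if $\dim\mathbb X<\infty$.*

In Hilbert space the failure persists for smooth functions and for any fixed number of points.

**Theorem 2.** *Let $\mathbb X$ be an infinite-dimensional Hilbert space, and let $I_2(\omega)<\infty$. There are $c>0$ and $C^1$ functions $f_n$ $(n\in\mathbb N)$ on the ball $\|x\|<1/2$, satisfying (1.1) there, with the following properties. Their supremum is convex, is $1$-Lipschitz, and has a minimum at the origin. For any points $x^1,\dots,x^m$ of the ball, every convex combination of the gradients $\nabla f_n(x^l)$ $(n\in\mathbb N,\ 1\le l\le m)$ has norm at least $c/m$.*

For admissible moduli, the set $\mathcal D(\hat x)$ has an exact meaning. For $w\in\ell_\infty(\Gamma)$ put $f^w=\sup_\gamma(f_\gamma+w_\gamma)$.

**Corollary 2.** *If $\omega$ is admissible and the family is $\omega$-continuous near $\hat x$, then*
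$$\mathcal D(\hat x)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{x\in\hat x+\varepsilon B,\ \|w\|_\infty\le\varepsilon}\hat\partial f^w(x).$$

*Proof.* Let $\eta>0$ be small, let $\|x-\hat x\|\le\eta$, and put $\varepsilon=3\eta+2L\omega(\eta)$.

Let $\|w\|_\infty\le\eta$, and apply (2.1) to the family $(f_\gamma+w_\gamma)$ at $x$. Adding constants does not change the sets $D_{\mathcal T}$. Every index with $f_\gamma(x)+w_\gamma>f^w(x)-\eta$ lies in $\Gamma_\varepsilon$. This proves the inclusion $\supset$.

Conversely, let $\mathcal T\in\operatorname{Fin}(\Gamma_\eta)$. Put $w_\gamma=f(x)-f_\gamma(x)$ on $\mathcal T$ and $w_\gamma=0$ elsewhere. Then $\|w\|_\infty\le\varepsilon$, $f^w(x)=f(x)$, and $f^w-f^w(x)\ge\max_{\gamma\in\mathcal T}(f_\gamma-f_\gamma(x))$. Hence $D_{\mathcal T}(x)\subset\hat\partial f^w(x)$. ∎

**Remark 1.** Let $\hat x$ locally minimize $f_0$ subject to $f_\gamma\le0$ $(\gamma\in\Gamma)$. Suppose that all these functions are Gâteaux differentiable near $\hat x$ and have a common admissible modulus there. Apply (2.1) to the family formed by $f_0-f_0(\hat x)$ and the $f_\gamma$. For each $\varepsilon>0$ this gives a single point $x\in\hat x+\varepsilon B$, a finite set $\mathcal T\subset\{\gamma\mid f_\gamma(\hat x)>-\varepsilon\}$, and nonnegative weights with sum one such that
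$$\Big\|\alpha_0f_0'(x)+\sum_{\gamma\in\mathcal T}\alpha_\gamma f'_\gamma(x)\Big\|<\varepsilon .$$
Neither compactness of $\Gamma$ nor any continuity of the derivatives is required.

**Remark 2.** The nonconvex estimate [8, (2.11)] uses only subfamilies whose values coincide at the chosen point. In (2.1) the values are made to coincide by small shifts. This change is needed: with norm closure in place of the outer weak\* closure, [8, (2.11)] is false in $\ell_2$, even for uniformly Lipschitz $C^1$ functions. An example is given at the end of Section 4.

**Remark 3.** Reflexivity does not guarantee an admissible non-Lipschitz modulus. The $\ell_2$-sum of the spaces $\ell_n$ $(n\ge2)$ is reflexive, but by Theorem 1(ii) no modulus $s\log^\alpha(1/s)$ with $\alpha>0$ is admissible for it. By Corollary 1(b), neither is any other non-Lipschitz modulus.

The closest earlier results are the following.

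- The convex estimates [4, Theorem 3.18], [9, Theorem 3.2], and [8, (2.10)] need no common modulus. They put no bound on the number of points. Theorem 2 shows that no bound is possible if the residual is to be small in norm.
- The estimate [12, Theorem 3.1(i)] for uniformly Lipschitz families uses one point and a weak\* closure. The nonconvex estimates [13, Theorem 3.8] for lower semicontinuous families and [8, (2.9), (2.11)] also use weak\* closures.
- Norm closure appears in [13, Proposition 3.6] for increasing families, under the additional hypothesis that the infimum over a neighbourhood commutes with the supremum.

Our tools come from the metric theory of trees, which goes back to Bourgain [6]. The convexity inequality of Step 1 and its summation over scales in Step 3 are in the spirit of Markov convexity [10] and umbel convexity [1]. The integral condition is a small-scale counterpart of Tessera's condition for embeddings of trees [14], and Step 5 adapts his type of embedding. Steps 6 and 7 adapt the construction of Baudier, Kalton, and Lancien [2]. What is added here is the passage, in both directions, between this geometry and the subdifferential of a supremum.

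## 3. The proof of Theorem 1

**Step 0. Normalization.** Since $\omega(s)\ge\omega(1)s$ on $[0,1]$, we may replace $\omega(s)$ by $\omega(s)+s$. Thus we assume that $\omega(s)-s$ is nondecreasing. Then $\omega$ is a subadditive increasing bijection of $[0,\infty)$, and $\lambda(r)=\omega^{-1}(r)/r$ is nondecreasing and at most $1$. By Fubini's theorem,
$$\int_0^{\omega(1)}\lambda(r)^p\,\frac{dr}r=\int_0^1s^{p-1}\big(\omega(s)^{-p}-\omega(1)^{-p}\big)\,ds .$$
Consequently, for every $a>0$,
$$I_p(\omega)<\infty\iff\sum_{j\ge1}\lambda(a2^{-j})^p<\infty .\tag{3.1}$$

**Step 1. A convexity inequality.** Let the norm have property $(\beta_p)$ with $p>1$. We claim that there is $\kappa>0$ with the following property. Let $x\in\mathbb X$, let $y$ be a bounded map from a set into $\mathbb X$, and let $\mathbb E$ denote the limit along an ultrafilter on that set. Then, with $\rho=\inf_{q\in\mathbb X}\mathbb E\|y-q\|$,
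$$\mathbb E\Big\|\frac{x+y}2\Big\|^p+\kappa\rho^p\le\frac{\|x\|^p+\mathbb E\|y\|^p}2 .\tag{3.2}$$

Recall that $\mathbb E$ commutes with continuous functions. Put $a=\|x\|$, $b=\mathbb E\|y\|\ge\rho$, and $\mu=(a+b)/2$. We may assume that $\rho>0$.

If $a\le b/2$, strict convexity of $t\mapsto t^p$ gives $(a^p+b^p)/2-\mu^p\ge\kappa_1b^p$, where $\kappa_1>0$ depends only on $p$. This implies (3.2) with $\kappa=\kappa_1$.

Let $a>b/2$. Put $\bar x=x/a$, $\bar y=y/\|y\|$, and $t=\rho/(2b)$. For every $q$ we have $\mathbb E\|\bar y-q\|\ge2t$. Hence every set of the ultrafilter contains a sequence along which the values of $\bar y$ are $t$-separated. Property $(\beta_p)$ gives $\mathbb E\|\bar x+\bar y\|\le2-2\kappa_0t^p$. With $m=\min\{a,b\}\ge b/2$, write
$$x+b\bar y=m(\bar x+\bar y)+(a-m)\bar x+(b-m)\bar y .$$
It follows that $\mathbb E\|(x+y)/2\|\le\mu-\kappa_0t^pb/2$. Since $\mu\ge b/2$,
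$$\mathbb E\Big\|\frac{x+y}2\Big\|^p\le\mu^{p-1}\Big(\mu-\kappa_0t^p\frac b2\Big)\le\mu^p-4^{-p}\kappa_0\rho^p .$$
Thus (3.2) holds with $\kappa=\min\{\kappa_1,4^{-p}\kappa_0\}$.

**Step 2. Chains of simultaneous descent.** Assume the hypotheses of (i), and use the $(\beta_p)$ norm. The space is reflexive by Proposition 2. Suppose that some $\xi\in\hat\partial f(\hat x)$ lies outside $\mathcal D(\hat x)$. Subtracting $\xi$ from all the functions and rescaling them, we may assume that $\xi=0$ and $L=1$. There are $\varepsilon,c>0$ such that
$$\|\zeta\|\ge2c\quad\text{for all }\zeta\in D_{\mathcal T}(x),\ x\in\hat x+\varepsilon B,\ \mathcal T\in\operatorname{Fin}(\Gamma_\varepsilon).\tag{3.3}$$
Choose $\tau\in(0,\varepsilon]$ so that (1.1) holds on $M=\hat x+\tau B$, that $2\omega(\tau)<\varepsilon$, and that
$$f\ge f(\hat x)-c\tau/2\quad\text{on }M.\tag{3.4}$$

The indices outside $\Gamma_\varepsilon$ do not affect $f$ on $M$, so we discard them. We also replace $f_\gamma$ by $\inf_{y\in M}\big(f_\gamma(y)+\omega(\|\cdot-y\|)\big)$. This changes nothing on $M$ and makes (1.1) valid on all of $\mathbb X$, for the $f_\gamma$ and for $f$.

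Let $N=2^n$ and $h=\tau/N$. Suppose that $x+hB\subset M$ and $\mathcal T\in\operatorname{Fin}(\Gamma)$, and put $g=\max_{\gamma\in\mathcal T}(f_\gamma-f_\gamma(x))$. For every $y$ we have $g-g(y)\le\max_{\gamma\in\mathcal T}(f_\gamma-f_\gamma(y))$, with equality at $y$. Hence $\hat\partial g(y)\subset D_{\mathcal T}(y)$. By (3.3) and Proposition 1, we can choose $Y(x,\mathcal T)\in x+hB$ with
$$f_\gamma(Y(x,\mathcal T))\le f_\gamma(x)-ch\qquad(\gamma\in\mathcal T).$$

For $\mathcal T_1,\dots,\mathcal T_N\in\operatorname{Fin}(\Gamma)$ define $z_0=\hat x$ and $z_i=Y(z_{i-1},\mathcal T_i)$. Then $z_i\in\hat x+ihB$. Fix an ultrafilter on $\operatorname{Fin}(\Gamma)$ that contains all the sets $\{\mathcal T\mid\gamma\in\mathcal T\}$, and take limits along it:
$$\mathbb E_i=\lim_{\mathcal T_{i+1}}\cdots\lim_{\mathcal T_N},\qquad\mathbb E=\mathbb E_0 .$$
For fixed $\mathcal T_1,\dots,\mathcal T_i$, the operation $\mathbb E_i$ is the limit along a product ultrafilter. Also $\mathbb E\,\mathbb E_i=\mathbb E$. For $i+k\le N$ put
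$$\rho_{i,k}=\inf_{q\in\mathbb X}\mathbb E_i\|z_{i+k}-q\|,\qquad r_{i,k}=\mathbb E\rho_{i,k},\qquad\varphi_i=\mathbb Ef(z_i).$$

For each fixed $\gamma$ we have $\mathbb E_if_\gamma(z_{i+k})\le f_\gamma(z_i)-ckh$. Hence, for every $q\in\mathbb X$,
$$f_\gamma(q)\le f(z_i)-ckh+\omega(\mathbb E_i\|z_{i+k}-q\|).$$
The right-hand side does not depend on $\gamma$, so it also bounds $f(q)$. Moreover, $\mathbb E_if(z_{i+k})\le f(q)+\omega(\mathbb E_i\|z_{i+k}-q\|)$. Taking the infimum over $q$ and applying $\mathbb E$, we obtain
$$\varphi_{i+k}-\varphi_i\le-ckh+2\omega(r_{i,k}).\tag{3.5}$$

If $\dim\mathbb X<\infty$, compactness gives $r_{i,k}=0$. Then (3.5) with $N=k=1$ contradicts (3.4), whatever $\omega$ is.

**Step 3. Completion of (i).** For $k=1,2,4,\dots,N/2$ put
$$R_k=\Big(\frac1N\sum_{i=k}^{N-k}r_{i,k}^p\Big)^{1/p}.$$
We bound these numbers from above and from below.

Let $u_{i,k}=(z_{i+k}-z_i)/(kh)\in B$ and $A_k=N^{-1}\sum_{i=0}^{N-k}\mathbb E\|u_{i,k}\|^p\in[0,1]$. For $k\le i\le N-k$ we have $u_{i-k,2k}=(u_{i-k,k}+u_{i,k})/2$, and $u_{i-k,k}$ depends only on $\mathcal T_1,\dots,\mathcal T_i$. Apply (3.2) with the limit $\mathbb E_i$, then apply $\mathbb E$ and sum over $i$. This gives $A_{2k}+\kappa\,(R_k/(kh))^p\le A_k$. Therefore
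$$\sum_{k=1,2,4,\dots,N/2}\Big(\frac{R_k}{kh}\Big)^p\le\frac1\kappa .\tag{3.6}$$

Next put $s=kh$ and sum (3.5) over $k\le i\le N-k$. By (3.4) and (1.1), the left-hand side is
$$\sum_{i=N-k+1}^{N}\varphi_i-\sum_{i=k}^{2k-1}\varphi_i\ge-k\big(c\tau/2+\omega(2s)\big).$$
By the concavity and monotonicity of $\omega$, the right-hand side is at most $-cs(N-2k)+2N\omega(R_k)$. Since $k/N=s/\tau$, it follows that
$$2\omega(R_k)\ge s\Big(\frac c2-\frac{2cs+\omega(2s)}\tau\Big).$$
Thus there is $j_0\ge1$, independent of $n$, such that $\omega(R_k)\ge cs/8$ whenever $s=\tau2^{-j}$ and $j_0\le j\le n$. For these $s$ we have $R_k/s\ge(c/8)\lambda(cs/8)$. By (3.6),
$$\sum_{j=j_0}^n\lambda\big(c\tau2^{-j}/8\big)^p\le\frac{(8/c)^p}\kappa\qquad\text{for all }n .$$
By (3.1), this contradicts $I_p(\omega)=\infty$. Part (i) is proved.

**Step 4. From a tree to a counterexample.** Let $\mathbb T$ be the set of right-continuous step functions $a:[0,t)\to\mathbb N$ with finitely many jumps, where the length $|a|=t\in[0,1]$ and all the jump points are dyadic rationals. This set is countable and contains the empty function $o$. Write $b\le a$ if $b$ is a restriction of $a$. Let $a\wedge b$ be the longest common restriction, and define the tree metric
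$$d(a,b)=|a|+|b|-2|a\wedge b| .$$
A map on $\mathbb T$ is $C$-Lipschitz as soon as it is so on pairs $a\le a'$.

We claim that $\omega$ is not admissible if there are $C\ge1$ and $\Phi:\mathbb T\to\mathbb X$ such that
$$\|\Phi a-\Phi a'\|\le C\,d(a,a'),\qquad d(a,a')\le C\,\omega(\|\Phi a-\Phi a'\|)\qquad(a,a'\in\mathbb T).\tag{3.7}$$

Put $\hat x=\Phi o$ and $\Delta(x)=\operatorname{dist}(x,\Phi(\mathbb T))$. For $b\in\mathbb T$, the function $g_b(a)=|a\wedge b|-|a|$ is $1$-Lipschitz and satisfies $-d(a,b)\le g_b(a)\le0$. Take $\Gamma=\mathbb T$ and define
$$f_b(x)=\inf_{a\in\mathbb T}\Big[g_b(a)+C\omega\big(\|x-\Phi a\|+3\Delta(x)\big)\Big].$$
These functions satisfy (1.1) on $\mathbb X$ with $L=4C$. By (3.7), $f_b(\Phi a)=g_b(a)$. Since $g_a(a)=0$, the supremum $f$ vanishes on $\Phi(\mathbb T)$, and hence on its closure.

If $\Delta(x)>0$, choose $b$ with $\|x-\Phi b\|\le3\Delta(x)$. Then for all $a$,
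$$C\omega\big(\|x-\Phi a\|+3\Delta(x)\big)\ge C\omega(\|\Phi b-\Phi a\|)\ge d(a,b)\ge-g_b(a),$$
so $f_b(x)\ge0$. Thus $f\ge0=f(\hat x)$, and $0\in\hat\partial f(\hat x)$.

Now let $C\omega(\|x-\hat x\|)<1/2$, let $\mathcal T\in\operatorname{Fin}(\mathbb T)$, and let $\zeta\in D_{\mathcal T}(x)$. We show that $\|\zeta\|\ge1/(4C)$, which gives $0\notin\mathcal D(\hat x)$.

Suppose that $\Delta(x)>0$. For $0<t<\Delta(x)$ choose $z\in\Phi(\mathbb T)$ with $\|x-z\|\le\Delta(x)+t/3$. Let $y$ be the point of the segment $[x,z]$ at distance $t$ from $x$. Then $\Delta(y)\le\Delta(x)-2t/3$, so
$$\|y-\Phi a\|+3\Delta(y)\le\|x-\Phi a\|+3\Delta(x)-t\qquad(a\in\mathbb T).$$
Since $\omega(s)-s$ is nondecreasing, $f_b(y)\le f_b(x)-t$ for all $b$. Letting $t\downarrow0$ gives $\|\zeta\|\ge1$.

Suppose that $\Delta(x)=0$, and take $a_n$ with $\Phi a_n\to x$. By (3.7), $|a_n|\le1/2$ for large $n$. Fix a dyadic $t\in(0,1/2]$. Extend $a_n$ over an interval of length $t$ by a constant value that no $b\in\mathcal T$ takes, and call the result $a_n'$. Then $g_b(a_n')=g_b(a_n)-t$ for $b\in\mathcal T$. For large $n$, the point $y=\Phi a_n'$ satisfies
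$$\|y-x\|\le2Ct,\qquad f_b(y)\le f_b(x)-t/2\quad(b\in\mathcal T).$$
Letting $t\downarrow0$ gives $\|\zeta\|\ge1/(4C)$. The claim is proved.

**Step 5. Proof of (ii).** Put $\mathbb T_j=\{b\in\mathbb T\mid|b|\in2^{-j}\mathbb Z\}$ for $j\ge1$. There is a biorthogonal system $(e_{j,b},e^*_{j,b})$ in $\mathbb X\times\mathbb X^*$, indexed by $j\ge1$ and $b\in\mathbb T_j$, such that
$$\|e^*_{j,b}\|\le1,\qquad\Big\|\sum\alpha_{j,b}e_{j,b}\Big\|\le C_0\|\alpha\|_p .$$
For $p>1$ use the basis of the copy of $\ell_p$, and for $p=1$ use any normalized basic sequence. In both cases extend the coordinate functionals by the Hahn–Banach theorem and rescale.

Put $\lambda_j=\lambda(2^{-j})$. By (3.1), $(\lambda_j)\in\ell_p$. Let $\chi_j(s)=\max\{0,\min\{s,5\cdot2^{-j}-s\}\}$, and define
$$\Phi a=\sum_{j\ge1}\lambda_j\sum_{b\in\mathbb T_j,\ b\le a}\chi_j(|a|-|b|)\,e_{j,b}.$$
Each inner sum has at most five nonzero terms, so the series converges absolutely. If $a\le a'$, then for each $j$ at most ten coefficients of $\Phi a-\Phi a'$ are nonzero, and each is at most $\lambda_jd(a,a')$ in absolute value. Hence $\Phi$ is Lipschitz.

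Let $a\ne a'$ and $|a|\ge|a'|$. Then $\ell=|a|-|a\wedge a'|\ge d(a,a')/2$. Choose $j\ge1$ with $2\cdot2^{-j}\le\ell<4\cdot2^{-j}$. Let $b\le a$ be the shortest element of $\mathbb T_j$ with $|b|>|a\wedge a'|$. Then $b\not\le a'$ and $2^{-j}\le|a|-|b|<4\cdot2^{-j}$. Applying $e^*_{j,b}$, we get
$$\|\Phi a-\Phi a'\|\ge\lambda_j2^{-j}=\omega^{-1}(2^{-j}).$$
Thus $\omega(\|\Phi a-\Phi a'\|)\ge d(a,a')/8$. So (3.7) holds, and (ii) follows from Step 4.

**Step 6. Biorthogonal systems on forests.** Let $\mathcal N$ be a countable partially ordered set in which the predecessors of each element form a finite chain. Assume that for each $\nu$ the length of the chains above $\nu$ is bounded, and let $n(\nu)$ be the largest number of strict successors of $\nu$ in a chain. Let $\mathbb Y$ be a Banach space for which $\operatorname{Sz}(\mathbb Y)\le\omega_0$ fails. We claim that there are $C_0\ge1$ and a biorthogonal system $(e_\nu,e^*_\nu)_{\nu\in\mathcal N}$ in $\mathbb Y\times\mathbb Y^*$ with
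$$\|e_\nu\|\le C_0,\qquad\Big\|\sum_{\mu\le\nu}e^*_\mu\Big\|\le C_0 .\tag{3.8}$$

Choose $\varepsilon\in(0,1)$ such that all the iterates $K_n$ of $s_\varepsilon$ on the dual unit ball are nonempty. Enumerate $\mathcal N$ so that predecessors come first. We construct $e_\nu$, $e^*_\nu$, and auxiliary points $k_\nu\in K_{n(\nu)}$ by induction.

Let $\nu$ be the $l$-th element. If it has an immediate predecessor $\mu$, put $k=k_\mu\in K_{n(\nu)+1}$. Otherwise take any $k\in K_{n(\nu)+1}$. Let $G$ be the span of the functionals $e^*_\mu$ already chosen. Let $F\subset\mathbb Y$ be a finite-dimensional subspace that contains the vectors already chosen and satisfies $\|g|_F\|\ge\|g\|/2$ for all $g\in G$.

Put $\eta=2^{-l}\varepsilon/4$. By the definition of $s_\varepsilon$, there is $k_\nu\in K_{n(\nu)}$ with
$$\|k_\nu-k\|>\varepsilon/2,\qquad\|(k_\nu-k)|_F\|<\eta .$$
The Hahn–Banach theorem gives $e^*_\nu$ that vanishes on $F$ and satisfies $\|e^*_\nu-(k_\nu-k)\|<\eta$. For $g\in G$,
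$$\|e^*_\nu-g\|\ge\max\{\|g\|/2,\ \|e^*_\nu\|-\|g\|\}\ge\|e^*_\nu\|/3>\varepsilon/12 .$$
Hence there is a vector $e_\nu$, annihilated by $G$, with $e^*_\nu(e_\nu)=1$ and $\|e_\nu\|\le12/\varepsilon$.

The system is biorthogonal. The sums in (3.8) telescope up to an error of at most $\varepsilon/4$, so (3.8) holds with $C_0=12/\varepsilon$.

**Step 7. Proof of (iii).** Suppose first that $\mathbb X$ is not reflexive. Take $x^{**}$ with $\operatorname{dist}(x^{**},\mathbb X)>1$. For each $x\in\mathbb X$, the restriction of $x^{**}$ to $\{\zeta\mid\zeta(x)=0\}$ has norm greater than $1$. So there is $\zeta_x\in B^*$ with $\zeta_x(x)=0$ and $x^{**}(\zeta_x)=1$. The supremum of the linear functions $\zeta_x$ has a minimum at the origin. All their convex combinations have norm at least $1/\|x^{**}\|$. Hence no modulus is admissible.

Now let $\mathbb X$ be reflexive, and let $\omega$ be non-Lipschitz. Choose numbers $h_m=2^{-j_m}\downarrow0$ $(m\ge1)$ such that
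$$\omega(s)\ge2^{m+1}s\quad\text{for }0\le s\le2h_m .\tag{3.9}$$
Let $\mathcal N=\{(m,b)\mid m\ge1,\ b\in\mathbb T_{j_m}\}$, where $(m,b)\le(m',b')$ means that $m=m'$ and $b\le b'$. By Proposition 2, Step 6 applies to $\mathbb Y=\mathbb X$ or to $\mathbb Y=\mathbb X^*$. So there is a biorthogonal system $(e_\nu,e^*_\nu)$ in $\mathbb X\times\mathbb X^*$ of one of two kinds:

- (A) $\|e_\nu\|\le C_0$ and $\|\sum_{\mu\le\nu}e^*_\mu\|\le C_0$ for all $\nu$. In this case put $u_\nu=e_\nu$.
- (B) $\|e^*_\nu\|\le C_0$ and $\|\sum_{\mu\le\nu}e_\mu\|\le C_0$ for all $\nu$. In this case put $u_\nu=\sum_{\mu\le\nu}e_\mu$.

For $0\le s<|a|$ let $\nu_m(a,s)=(m,b)$, where $b$ is the restriction of $a$ of length $h_m\lfloor s/h_m\rfloor$. Define
$$\Phi a=\sum_{m\ge1}2^{-m}\int_0^{|a|}u_{\nu_m(a,s)}\,ds .$$
Since $\|u_\nu\|\le C_0$, this map is $C_0$-Lipschitz.

Let $a\ne a'$, $|a|\ge|a'|$, and $\ell=|a|-|a\wedge a'|$. Let $m$ be the least index with $2h_m\le\ell$. Let $s_0$ be the least multiple of $h_m$ that is strictly greater than $|a\wedge a'|$. Then $|a|-s_0\ge\ell/2$. The nodes $\nu_m(a,s)$ with $s_0\le s<|a|$ form a segment of a chain, and none of them comes from a restriction of $a'$.

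In case (A), let $\psi$ be the sum of the $e^*_\nu$ over this segment. In case (B), let $\psi=e^*_{\nu_m(a,s_0)}$. In both cases $\|\psi\|\le2C_0$. Moreover, $\psi$ equals $1$ on $u_{\nu_m(a,s)}$ for $s_0\le s<|a|$, and it vanishes on all the other integrands in $\Phi a$ and $\Phi a'$. Therefore
$$\|\Phi a-\Phi a'\|\ge2^{-m}\ell/(4C_0).$$
If $m\ge2$, then $\ell<2h_{m-1}$, and (3.9) applies with index $m-1$. If $m=1$, use $\omega(s)\ge s$. In both cases
$$\omega(\|\Phi a-\Phi a'\|)\ge\ell/(8C_0)\ge d(a,a')/(16C_0).$$
So (3.7) holds, and Step 4 completes the proof of Theorem 1. ∎

## 4. The proof of Theorem 2

By composing with an orthogonal projection, we may assume that $\mathbb X=\ell_2$.

**Step 1. A smooth modulus.** For $0<s\le1$ put
$$q(s)=\int_{s/2}^1\frac{dr}{\omega(r)^2},\qquad\theta(s)=\sqrt{s/q(s)} .$$
We have $q(s)\ge s/(2\omega(s)^2)$ and $0\le-q'(s)\le2/\omega(s)^2\le4q(s)/s$. Hence $\theta$ is an increasing $C^1$ function, and
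$$\theta\le\sqrt2\,\omega,\qquad\frac12\le\frac{s\theta'(s)}{\theta(s)}\le\frac52,\qquad\int_0^1\frac{s\,ds}{\theta(s)^2}=\int_0^1q(s)\,ds\le2I_2(\omega).\tag{4.1}$$
It follows that $\theta(s+t)-\theta(s)\le4\omega(t)$. For $t\le s$, use $\theta'(r)\le4\omega(r)/r\le4\omega(t)/t$ on $[s,s+t]$. For $t>s$, use $\theta(s+t)\le\sqrt2\,\omega(2t)$.

**Step 2. The family.** Put $\delta_i=2^{-i-3}$ for $i\ge1$. For $\|x\|<1/2$ let $x^-=(\max\{-x_i,0\})_i$, and define
$$y_i=\max\{x_i+2\delta_i,0\},\qquad s_n(x)=\Big(\sum_{i\ge n}(y_i^2+\delta_i^2)\Big)^{1/2},$$
$$f_n(x)=\sqrt{\|x^-\|^2+\delta_n^2}-\delta_n-\theta(s_n(x)).$$
The functions $s_n$ are $C^1$ and $1$-Lipschitz, take values in $(0,1)$, and decrease strictly to zero as $n\to\infty$. Hence the $f_n$ are $C^1$, satisfy (1.1), and increase strictly to $f(x)=\|x^-\|$. This function is convex and $1$-Lipschitz, and it has a minimum at the origin. Also
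$$-\nabla f_n(x)=\frac{x^-}{\sqrt{\|x^-\|^2+\delta_n^2}}+\frac{\theta'(s_n)}{s_n}\,(0,\dots,0,y_n,y_{n+1},\dots),\tag{4.2}$$
and both terms have nonnegative coordinates.

**Step 3. A common descent direction.** Put $w_i=y_i/\theta(s_i)$ and $v(x)=x^-/\|x^-\|+w$, omitting the first term if $x^-=0$. The coordinates of $v(x)$ are nonnegative. By (4.1),
$$\|w\|^2\le\sum_i\frac{s_i^2-s_{i+1}^2}{\theta(s_i)^2}\le\int_0^1\frac{2s\,ds}{\theta(s)^2}\le4I_2(\omega).$$
Thus $\|v(x)\|\le V:=1+2\sqrt{I_2(\omega)}$.

If $\|x^-\|\ge\delta_n$, the first term of (4.2) gives $\langle-\nabla f_n(x),v(x)\rangle\ge1/\sqrt2$. Otherwise $y_n\ge\delta_n$. Since $\sum_{i\ge n}\delta_i^2=\frac43\delta_n^2$, we then have
$$\sum_{i\ge n}y_i^2\ge\tfrac37s_n^2 .\tag{4.3}$$
As $\theta(s_i)\le\theta(s_n)$ for $i\ge n$, the second term of (4.2) gives
$$\langle-\nabla f_n(x),v(x)\rangle\ge\frac{\theta'(s_n)}{s_n\theta(s_n)}\sum_{i\ge n}y_i^2\ge\frac3{14}.$$
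In both cases the scalar product exceeds $1/5$.

Given $x^1,\dots,x^m$, put $v=v(x^1)+\dots+v(x^m)$. Then $\|v\|\le mV$. Because all the coordinates involved are nonnegative, $\langle-\nabla f_n(x^l),v\rangle\ge1/5$ for all $n$ and $l$. So every convex combination of these gradients has norm at least $1/(5mV)$. Theorem 2 is proved. ∎

For the example in Remark 2, take $\theta(s)=s$ in Step 2 and define the functions on all of $\ell_2$. They are $C^1$ and $2$-Lipschitz, and they increase strictly in $n$, so no two of them agree at any point. By (4.2) and (4.3), $\|\nabla f_n\|\ge\sqrt{3/7}$ everywhere. Hence, with the outer closure taken in norm, the right-hand side of [8, (2.11)] misses the subgradient $0\in\hat\partial f(0)$.

## 5. Conclusion

In Hilbert spaces, in $\ell_p$, and in $L_p$ $(1<p<\infty)$, we have determined exactly which common moduli of continuity allow an estimate of the Fréchet subdifferential of a supremum at one point and in norm. For such moduli, the estimating set consists precisely of the limits of subgradients of the suprema obtained by small constant shifts of the data. Among all Banach spaces, a non-Lipschitz modulus of this kind exists exactly in those with an equivalent $(\beta)$ norm. For a general space of that class, Theorem 1 gives a necessary and a sufficient integral condition, and we do not claim that the two coincide.
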